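# The Solvability of 2-pair Unicast Networks — A Short Proof by Minimum Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Letaief, Fan and Feng characterized the directed acyclic networks with unit-capacity edges that support two unit-rate unicast sessions. Solvability is equivalent to a condition on single-edge cuts, and also to containing one of four small networks. We give a short, self-contained proof of both equivalences. It starts from two source-sink paths with the fewest common edges, and a single rerouting lemma then locates one of the four networks. The Max-flow Min-cut Theorem is not needed.

**Index Terms:** Network coding, 2-pair unicast problem, butterfly, grail.

## I. INTRODUCTION

For a single multicast session, minimum cuts determine the rate that network coding can achieve [1]. This fails for several independent sessions, and two unicast sessions with general rates are already as hard as any number of them [2]. A complete answer is known, however, for two unit-rate sessions in a directed acyclic network with unit-capacity edges.

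Wang and Shroff [3], [4] characterized the solvable networks of this kind by overlap conditions on paths, and derived the four networks of Table I. Independently, Cai, Letaief, Fan and Feng [5, Theorem 4.8] proved that three properties are equivalent: being solvable, containing one of these four networks, and satisfying

$$(\mathcal A_{1,2}\cup\mathcal A_{2,1})\cap(\mathcal A_{1,1}\cap\mathcal A_{2,2})=\emptyset .$$

Here $\mathcal A_{i,j}$ is the union of the minimum $s_i$-$t_j$ cuts, which are assumed to have capacity one. Shenvi and Dey [6] also proved that solvability is equivalent to this single-edge condition.

**Table I.** The four networks of [5, Fig. 1]. Each is the union of three directed paths, listed by their nodes, and two further edges, except that (a) is just two edges. Network (c) is network (b) with the sessions interchanged.

| Network | Three paths | Two edges |
|---|---|---|
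| (a) | none | $s_1t_1,\ \ s_2t_2$ |
| (b) grail | $s_1v_1v_2v_3v_6t_1,\quad s_2v_2,\quad v_3v_4v_5t_2$ | $v_1v_4,\ \ v_5v_6$ |
| (c) grail | $s_1v_2v_3v_4v_5t_1,\quad s_2v_1v_4,\quad v_5v_6t_2$ | $v_3v_6,\ \ v_1v_2$ |
| (d) butterfly | $s_1v_1v_3v_4v_6t_1,\quad s_2v_2v_3,\quad v_4v_5t_2$ | $v_1v_5,\ \ v_2v_6$ |

The difficult direction starts from the cut condition. In [5], the Max-flow Min-cut Theorem provides chains of cut edges and pairs of disjoint paths. Separate structural arguments then treat $\mathcal A_{1,1}\cap\mathcal A_{2,2}=\emptyset$ and $\mathcal A_{1,1}\cap\mathcal A_{2,2}\ne\emptyset$. The proof in [6], which is the closest to ours, makes the same distinction. In the first case it builds a sequence of "handles" of unbounded length, analyzes its parity, and reduces a remaining subcase by repeated edge deletion. It arrives at an infinite family of solvable networks rather than at Table I. Other methods include region decomposition [7], which treats two unit-rate multicast sessions through a labelled contraction of the network, and the Nullstellensatz [8], applied to a variant in which one sink knows the unwanted message.

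Our proof has two steps. First, we choose an $s_1$-$t_1$ path and an $s_2$-$t_2$ path with the fewest common edges. A detour around a common edge must then leave one path before the two first meet, and join the other after they last meet. Second, we look at which detours exist. If there are detours from both paths, they complete a butterfly. Otherwise, one application of the cut condition gives one more path, and two sections of it complete a grail.

Our detours play the role of the handles of [6], and the extremal choice is what removes the iteration used there. Minimizing overlap by rerouting is a familiar idea; see Han [9]. A pair with minimum overlap is also constructed in [5, Theorem 3.7], for the case $\mathcal A_{1,1}\cap\mathcal A_{2,2}\ne\emptyset$. The codes and the entropy argument in Section IV are the standard ones [5], [6], [10]. The contribution of this paper is the proof in Section III.

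Section II fixes the model and notation. Section III derives the four networks from the cut condition. Section IV completes the proof of the theorem, and Section V concludes.

## II. PRELIMINARIES

### A. Networks and Single-edge Cuts

A *2-pair network* $\mathcal N$ is a finite directed acyclic graph $(V,E)$, with parallel edges allowed, together with four distinct *terminals*: sources $s_1,s_2$ and sinks $t_1,t_2$. All edges have unit capacity. As in [5], the only edge at $s_i$ is an out-edge $S(i)$, and the only edge at $t_i$ is an in-edge $T(i)$. This can always be arranged by attaching new terminals.

An *$s_i$-$t_j$ cut* is the set of edges leaving a node set that contains $s_i$ but not $t_j$. Let $C(s_i,t_j)$ be the least size of such a cut, and let $\mathcal A_{i,j}$ be the union of the cuts of that size. We work mostly with the sets

$$\mathcal B_{i,j}=\{e\in E:\ \text{no } s_i\text{-}t_j\text{ path avoids } e\}.$$

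In particular, $\mathcal B_{i,j}=E$ if there is no $s_i$-$t_j$ path. The *cut condition* is

$$(\mathcal B_{1,2}\cup\mathcal B_{2,1})\cap(\mathcal B_{1,1}\cap\mathcal B_{2,2})=\emptyset. \tag{$*$}$$

*Proposition 2.1:* If $C(s_i,t_j)=1$, then $\mathcal A_{i,j}=\mathcal B_{i,j}$.

*Proof:* If $\{e\}$ is an $s_i$-$t_j$ cut, every $s_i$-$t_j$ path uses $e$. Conversely, let $e\in\mathcal B_{i,j}$. The set of nodes reachable from $s_i$ without using $e$ does not contain $t_j$, and only $e$ can leave it. No cut is empty, so $\{e\}$ is a minimum cut. ∎

### B. The Coding Problem

The messages $X_1,X_2$ are independent and uniform on an alphabet of any fixed size $q\ge2$, which we identify with an abelian group. Entropies are taken to base $q$.

A *network code* assigns to each edge $e$ a random variable $X_e$ with $H(X_e)\le1$. We require that $X_{S(i)}=X_i$, and that every other $X_e$ is a function of the variables on the edges entering $tail(e)$. These functions need not be linear. The network is *solvable* ("available" in [5]) if some code makes $X_i$ a function of $X_{T(i)}$ for $i=1,2$.

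We say that $\mathcal N$ *contains* a network $\mathcal N_0$ of Table I if there is a map $\varphi$ from the nodes of $\mathcal N_0$ to $V$ that preserves each terminal, together with pairwise edge-disjoint nonempty paths from $\varphi(a)$ to $\varphi(b)$, one for each edge $ab$ of $\mathcal N_0$. This is the notion of [5, Definition 3.1]. It holds in particular when a subgraph of $\mathcal N$ is a subdivision of $\mathcal N_0$ with the same terminals.

### C. Paths and Ears

Fix a linear order $<$ on $V$ in which every edge goes from a smaller node to a larger one. All paths are directed. We write $P[a,b]$ for the section of $P$ from node $a$ to node $b$, and $P$-$Q$ for concatenation. By acyclicity, a concatenation of paths is again a path.

An *ear* of a subgraph $D$ is a path between two distinct nodes of $D$ that has no edge and no inner node in $D$.

*Proposition 2.2:* Let $Y,Z$ be disjoint sets of nodes of $D$, with no edge of $D$ from $Y$ to $Z$. Let $R$ be a path from $Y$ to $Z$ whose nodes in $D$ all lie in $Y\cup Z$. Then some section of $R$ is an ear from $Y$ to $Z$.

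*Proof:* Let $b$ be the first node of $R$ in $Z$, and let $a$ be the last node of $R$ in $Y$ before $b$. Then $R[a,b]$ has no inner node in $D$ and is not an edge of $D$. ∎

## III. NETWORK STRUCTURE ANALYSIS

Suppose that each $s_i$ can reach $t_i$. Choose an $s_1$-$t_1$ path $P_1$ and an $s_2$-$t_2$ path $P_2$ with **the fewest common edges**. If they have none, $\mathcal N$ contains network (a).

Otherwise, fix a common edge $e$ and put $D=P_1\cup P_2$. Call a node of $D$ *early* if it is at most $tail(e)$, and *late* if it is at least $head(e)$. Since both paths use $e$, every node of $D$ is early or late, and $e$ is the only edge of $D$ from an early node to a late one.

Let $u$ and $w$ be the first and last common *nodes* of $P_1$ and $P_2$, so that $u\le tail(e)<head(e)\le w$. Let $U_i$ be the set of nodes of $P_i$ strictly before $u$, and $W_i$ the set of those strictly after $w$ (Fig. 1). These four sets are disjoint, with $s_i\in U_i$ and $t_i\in W_i$. No edge of $D$ joins two of them.

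```
s1 --- U1 ---\                       /--- W1 ---> t1
              u ....... -e-> ...... w
s2 --- U2 ---/                       \--- W2 ---> t2
```

Fig. 1: The graph $D$. Between $u$ and $w$ the two paths may separate and meet many times.

*Lemma 3.1:* Let $J$ be a path from an early node $x$ to a late node $y$ that uses no edge of $D$. Then $J$ goes from $U_1$ to $W_2$, or from $U_2$ to $W_1$.

*Proof:* The nodes $x$ and $y$ cannot lie on the same path $P_i$. If they did, replacing $P_i[x,y]$ by $J$ would remove the common edge $e$ and create no new one.

Exchanging the sections of $P_1$ and $P_2$ between two common nodes changes neither $D$ nor the set of common edges. So $x$ and $y$ cannot lie on the same path after such an exchange either.

By symmetry, let $x$ lie on $P_1$ and $y$ on $P_2$. If $x\ge u$, the exchange between $u$ and $tail(e)$ puts both nodes on the second path. If $y\le w$, the exchange between $head(e)$ and $w$ puts both on the first. Hence $x<u$ and $y>w$. ∎

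*Theorem 3.2:* A 2-pair network that satisfies $(*)$ contains one of the networks of Table I.

*Proof:* There is an $s_1$-$t_1$ path, since otherwise $S(2)\in\mathcal B_{2,1}\cap\mathcal B_{1,1}\cap\mathcal B_{2,2}$. Likewise there is an $s_2$-$t_2$ path. Choose $P_1,P_2$ as above. We may assume that they have a common edge $e$, and we keep the notation above. Put

$$F=P_1\ \cup\ P_2[s_2,u]\ \cup\ P_2[w,t_2].$$

These three paths meet only at $u$ and $w$. They will serve as the three paths in a row of Table I, and two node-disjoint ears of $D$ will serve as the two edges. No ear contains a terminal, because the only edge at a terminal belongs to $D$.

*Case 1: There are ears $J$ from $x\in U_1$ to $y\in W_2$ and $K$ from $x'\in U_2$ to $y'\in W_1$.*

If they had a common node $z$, then $J[x,z]$-$K[z,y']$ would go from $U_1$ to $W_1$, contrary to Lemma 3.1. Hence $F\cup J\cup K$ is a subdivision of (d), with
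$$(v_1,\dots,v_6)=(x,x',u,w,y,y').$$

*Case 2: At least one of these two kinds of ear does not exist.*

Condition $(*)$ and the family in Table I are unchanged when the sessions are interchanged. We may therefore assume that there is no ear from $U_2$ to $W_1$.

By $(*)$, we have $e\notin\mathcal B_{1,1}\cap\mathcal B_{2,1}\cap\mathcal B_{2,2}$. So there is a source-to-sink path $R$ that avoids $e$ and that *ends at $t_1$ or starts at $s_2$*. Apply Proposition 2.2 to $D$ with the edge $e$ deleted. Since $R$ avoids $e$, this gives an ear $J=R[x,y]$ of $D$ from an early node to a late node. By Lemma 3.1 and our assumption, $x\in U_1$ and $y\in W_2$.

1) Suppose that $R$ ends at $t_1$. The section $R[y,t_1]$ goes from $W_2$ to $W_1$, and all its nodes are larger than $w$. By Proposition 2.2 it contains an ear $K$ from some $y'\in W_2$ to some $z\in W_1$. We have $y<y'$, since otherwise $y=y'$ and $J$-$K$ would go from $U_1$ to $W_1$, contrary to Lemma 3.1. Thus $J$ and $K$ are node-disjoint sections of $R$, and $F\cup J\cup K$ is a subdivision of (b), with
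$$(v_1,\dots,v_6)=(x,u,w,y,y',z).$$

2) Suppose that $R$ starts at $s_2$. The section $R[s_2,x]$ goes from $U_2$ to $U_1$, and all its nodes are smaller than $u$. So it contains an ear $K$ from some $z\in U_2$ to some $x'\in U_1$. We have $x'<x$, since otherwise $K$-$J$ would go from $U_2$ to $W_2$. Again $J$ and $K$ are node-disjoint, and $F\cup J\cup K$ is a subdivision of (c), with
$$(v_1,\dots,v_6)=(z,x',x,u,w,y).$$

In every case $\mathcal N$ contains a network of Table I. ∎

## IV. SOLVABILITY ANALYSIS

### A. General 2-pair Networks

*Lemma 4.1:* A 2-pair network that contains a network of Table I is solvable.

*Proof:* Network (a) is solved by routing. In the other three, let $s_i$ send $X_i$, and let each inner node send the following symbol on all its out-edges.

| | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ |
|---|---|---|---|---|---|---|
| (b) | $X_1$ | $X_1+X_2$ | $X_1+X_2$ | $X_2$ | $X_2$ | $X_1$ |
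| (c) | $X_2$ | $X_1+X_2$ | $X_1+X_2$ | $X_1$ | $X_1$ | $X_2$ |
| (d) | $X_1$ | $X_2$ | $X_1+X_2$ | $X_1+X_2$ | $X_2$ | $X_1$ |

Each entry is the node's only input, or the sum or difference of its two inputs, and $t_i$ receives $X_i$. In $\mathcal N$, forward the symbol of each edge along the corresponding path, and send $0$ on unused edges. The paths are edge-disjoint, so each edge carries one symbol. ∎

*Lemma 4.2:* A solvable 2-pair network satisfies $(*)$.

*Proof:* Fix a code that solves $\mathcal N$. Let $g$ be an edge and $L$ a set of edges. If every path from a source with last edge $g$ meets $L$, then $X_g$ is a function of the variables on $L$. This follows by induction on $tail(g)$: either $g\in L$, or $g$ is not a source edge and every edge entering $tail(g)$ satisfies the same hypothesis.

Suppose that $(*)$ fails. By symmetry, let $e\in\mathcal B_{1,2}\cap\mathcal B_{1,1}\cap\mathcal B_{2,2}$. Every path from a source to $t_2$ uses $e$, so $X_e$ determines $X_{T(2)}$ and hence $X_2$. Every path from a source to $t_1$ uses $e$ or $S(2)$, so $(X_e,X_2)$ determines $X_{T(1)}$ and hence $X_1$. Therefore $2=H(X_1,X_2)\le H(X_e)\le1$, a contradiction. ∎

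Lemma 4.2, Theorem 3.2 and Lemma 4.1 form a cycle of implications. This proves the following theorem, which needs no assumption on the values $C(s_i,t_j)$.

*Theorem 4.3:* For a 2-pair network, the following are equivalent: it is solvable; it contains a network of Table I; it satisfies $(*)$.

*Remark 4.4:* This includes [5, Theorem 4.3]. There the edges $S(i)$ and $T(i)$ may have larger capacities, which makes no difference because they need carry only $X_i$. The codes in Lemma 4.1 also show that a solvable 2-pair network has a linear solution over every finite field, which gives [5, Corollary 4.6].

### B. Networks with $C(s_i,t_j)=1$

We can now state the main theorem of [5] in its original form.

*Theorem 4.5 ([5, Theorem 4.8]):* Let $\mathcal N$ be a 2-pair network with $C(s_i,t_j)=1$ for all $i,j\in\{1,2\}$. The following are equivalent.

(1) $\mathcal N$ is solvable.

(2) $\mathcal N$ contains one of the networks (a)–(d) of Table I.

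(3) $(\mathcal A_{1,2}\cup\mathcal A_{2,1})\cap(\mathcal A_{1,1}\cap\mathcal A_{2,2})=\emptyset$.

*Proof:* By Proposition 2.1, statement (3) is condition $(*)$. Apply Theorem 4.3. ∎

## V. CONCLUSIONS AND DISCUSSIONS

For two unit-rate sessions in an acyclic network with unit capacities, the cut characterization and the list of four networks both follow from one property of a pair of paths with minimum overlap. The proof also explains the list. When routing is impossible, the butterfly and the two grails all consist of the same tree $F$ with two ears attached. In that case they occur as subdivisions, so their paths are internally node-disjoint as well as edge-disjoint.

The argument relies on acyclicity, which makes the two paths visit their common nodes in the same order. It also relies on there being only two paths, so that an exchange can bring both ends of a detour onto one of them. We make no claim for cyclic networks, higher rates, or three or more sessions.
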